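# Post-Selection Persistency of Score Matching Is Fast Exactly on Decomposable Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan et al. (2019) fit nonparametric graphical models with higher order interactions by score matching, one layer at a time. Without assuming that the model is correct, they bound the excess risk on the selected support at the rate $n^{-1/2}$. We ask on which supports this rate can be improved. For tensor product Sobolev balls of smoothness $m\ge3$, and distributions that keep half of their mass away from the boundary, there are three cases. If the support is a union of disjoint complete blocks, the minimax excess risk has order $n^{-(2m-2)/(2m+1)}$, as for a correctly specified univariate model. If the support is not decomposable, the order is $n^{-1/2}$. Every other support has a rate polynomially separated from both. The first two statements need no assumption on the distribution at all. In particular, adding the three-way interaction to a triangle of pairwise interactions improves the rate.

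**Keywords:** Persistency, score matching, decomposable graphical models, smoothing spline ANOVA, model misspecification

## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density without computing its normalizing constant. This is attractive for nonparametric graphical models, where the log density is a sum of smooth main effects and interactions. Tan et al. (2019) combined it with the smoothing spline ANOVA decomposition (Lin, 2000) in a procedure called LASER, which selects interactions in order of increasing size. A selected model need not be correct, so they compare their estimator with the best function on the selected support. They call convergence of this excess risk *post-selection persistency*, and prove it at the rate $n^{-1/2}$.

For bounded least squares over a convex class, the excess risk controls the variance of the excess loss under every distribution, and this gives faster rates (Lee et al., 1998). The argument does not carry over to score matching. Its curvature involves first derivatives, whereas its noise involves second derivatives. Under an arbitrary distribution, the former need not control the latter.

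The fast rates that we know of for score matching all assume a regular data distribution. Sriperumbudur et al. (2017) treat kernel exponential families, including misspecified ones, under smoothness conditions on the true log density. Ghosh et al. (2025) allow misspecified classes for observations blurred by noise. Yakovlev et al. (2025) control second derivatives by first derivatives through Gagliardo–Nirenberg inequalities for distributions convolved with a Gaussian. Fan et al. (2026) bound the weighted Fisher risk on a bounded domain for a correctly specified pairwise model.

In this paper, we ask: *for which selected supports is $n^{-1/2}$ the true price of assuming no regularity?* The answer is the supports that are not decomposable. We also determine the supports on which misspecification does not affect the rate, namely the unions of disjoint complete blocks.

The upper bounds rest on the following alternative. If the norm constraint binds strongly at the population optimum, the curvature of the ball stabilizes the estimator. If it binds weakly, the data distribution nearly satisfies a Stein identity, and this forces it to be regular at the scale that matters. Each half has a precedent. Curved constraint sets give fast rates in linear prediction (Huang et al., 2017), and exact solutions of stationary Fokker–Planck equations are regular (Bogachev et al., 2001). Here a single Lagrange multiplier links the two. The regularity is obtained one clique at a time, and decomposability decides whether the cliques can be combined.

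Section 2 states the classification. Sections 3 and 4 treat decomposable and non-decomposable supports, and Section 5 describes what remains open. All proofs are in the Appendix.

## 2. Score Matching on a Selected Support

### 2.1 Problem Setup and Notation

Fix an integer $m\ge3$ and a radius $B>0$, and write $[d]=\{1,\dots,d\}$. Let $W$ be the $L^2$ Sobolev space of order $m$ on $[0,1]$. For $J\subseteq[d]$, let $W_J=\otimes_{j\in J}W$, viewed as a space of functions on $[0,1]^d$, with the tensor product norm

$$\|f\|^2=\sum_{\alpha\in\{0,\dots,m\}^d}\int(\partial^\alpha f)^2 .$$

Let $\mathcal H_J\subset W_J$ consist of the functions that integrate to zero in each variable of $J$. These spaces are mutually orthogonal.

A *support* is a family $\mathcal S$ of nonempty subsets of $[d]$ that contains all singletons and is closed under taking nonempty subsets. The closure property is the hierarchical assumption of Tan et al. (2019). Define

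$$\mathcal H_{\mathcal S}=\bigoplus_{J\in\mathcal S}\mathcal H_J,\qquad \mathcal F_{\mathcal S}=\{f\in\mathcal H_{\mathcal S}:\|f\|\le B\}.$$

This is the ridge constraint that their theory places on terms already selected, with one difference. Their displayed norm counts derivatives of total order at most $m$, whereas we use the norm of the tensor product space itself.

Put $w(t)=t(1-t)$, $w_j=w(x_j)$, $D_j=w_j\partial_j$ and $D=(D_1,\dots,D_d)$. The operators $D_j$ commute. Let

$$Af=\sum_j\partial_j(w_j^2\partial_jf)=\sum_j\big(D_j^2f+w_j'D_jf\big).$$

The weighted score of the density proportional to $e^{-f}$ is $\frac12|Df|^2-Af$ (Janofsky, 2015; Tan et al., 2019, Equation 24). For any distribution $P$ on $[0,1]^d$, the risk and the excess risk are

$$R_P(f)=\mathbb E_P\big[\tfrac12|Df|^2-Af\big],\qquad \mathcal E_P(f)=R_P(f)-\inf_{g\in\mathcal F_{\mathcal S}}R_P(g).$$

If $P$ has a smooth positive density $p$, integration by parts shows that $R_P(f)$ equals the weighted Fisher divergence $\frac12\mathbb E_P|D(f+\log p)|^2$ up to a constant.

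Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. We study

$$\widehat f_{\mathcal S}\in\operatorname*{argmin}_{f\in\mathcal F_{\mathcal S}}R_{P_n}(f).$$

Minimizers exist because $\mathcal F_{\mathcal S}$ is weakly compact and bounded in $C^{2,1/2}$ (Lemma 6), hence compact in $C^2$.

### 2.2 Three Types of Support

The *graph* of $\mathcal S$ has the two-element members of $\mathcal S$ as its edges. The support is *decomposable* if this graph is chordal and every clique of the graph belongs to $\mathcal S$ (Lauritzen, 1996). We call it *block complete* if there is a partition of $[d]$ such that $\mathcal S$ consists of all nonempty subsets of the blocks.

The additive and saturated models are block complete. A Markov chain on three or more variables is decomposable but not block complete. A pairwise model whose graph contains a cycle is not decomposable.

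### 2.3 Rates of Post-Selection Persistency

Fix $0<\delta\le1/(16d)$, and let $\mathcal P_{\rm int}$ be the set of all distributions with $P([\delta,1-\delta]^d)\ge1/2$. No density is required. For a class $\mathcal P$, define

$$\mathfrak M_n(\mathcal S,\mathcal P)=\inf_{\widetilde f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\widetilde f),$$

where the infimum is over estimators with values in $\mathcal F_{\mathcal S}$. Unless stated otherwise, positive constants depend only on $m,B,\delta,d$, and $n$ is sufficiently large.

**Theorem 1.** *Write $\mathfrak M_n=\mathfrak M_n(\mathcal S,\mathcal P_{\rm int})$.*

*(a) If $\mathcal S$ is block complete, then $\mathfrak M_n\asymp n^{-(2m-2)/(2m+1)}$.*

*(b) If $\mathcal S$ is decomposable but not block complete, then for some $\gamma>0$,*
$$c\,n^{-2m/(2m+5)}\le\mathfrak M_n\le C\,n^{-1/2-\gamma}.$$

*(c) If $\mathcal S$ is not decomposable, then $\mathfrak M_n\asymp n^{-1/2}$.*

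*The estimator $\widehat f_{\mathcal S}$ satisfies all three upper bounds. Parts (a) and (c) also hold over the class of all distributions on $[0,1]^d$.*

For $m\ge3$ we have $2m/(2m+5)<(2m-2)/(2m+1)$, so the three cases are polynomially separated. Theorem 1 follows from Theorems 2–4 below. Their lower bounds use only distributions whose univariate marginal densities are at most 2. Such distributions give $[\delta,1-\delta]^d$ mass at least $3/4$, and so belong to $\mathcal P_{\rm int}$.

Some of these distributions are singular, but the lower bounds persist over smooth positive densities. To see this, fix $n$ and blur each observation with a Gaussian kernel truncated to the cube. The scores of the functions in $\mathcal F_{\mathcal S}$ are bounded and equicontinuous, so the risks converge uniformly as the bandwidth tends to zero. An estimator based on blurred data is a randomized estimator based on the original data, and the proofs cover such estimators.

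If a support $\widehat{\mathcal S}$ is selected on an independent sample, the upper bounds hold conditionally on $\widehat{\mathcal S}=\mathcal S$. If the same sample is used, they hold after division by $\mathbb P(\widehat{\mathcal S}=\mathcal S)$, because the excess risk is nonnegative.

## 3. Decomposable Supports

### 3.1 An Approximate Stein Identity

Let $f^*$ minimize $R_P$ over $\mathcal F_{\mathcal S}$, and define

$$Lh=Ah-Df^*\cdot Dh=\sum_j(D_j^2h+b_jD_jh),\qquad b_j=w_j'-D_jf^*.$$

The curvature and the noise are measured by

$$Q(h)=\mathbb E|Dh|^2,\qquad \Gamma(h)=\sum_j\mathbb E\big[(D_jh)^2+(D_j^2h)^2\big].$$

We identify these quadratic forms with positive operators on $\mathcal H_{\mathcal S}$.

**Lemma 1.** *For every $P$ there is a $\lambda\ge0$ such that*

$$|\mathbb E\,L\varphi|\le\lambda B\|\varphi\|\quad\text{for all }J\in\mathcal S,\ \varphi\in W_J, \tag{1}$$

$$2\mathcal E_P(f^*+h)\ge Q(h)+\lambda\|h\|^2\quad\text{whenever }f^*+h\in\mathcal F_{\mathcal S}. \tag{2}$$

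Thus a large $\lambda$ supplies curvature, and a small $\lambda$ allows approximate integration by parts under $P$. The next lemma reduces every upper bound to a comparison of quadratic forms. It is an effective dimension bound in the manner of Zhang (2005).

**Lemma 2.** *Suppose that each connected component of the graph has at most $r$ vertices. Let $\kappa>0$ and $T=Q+(\kappa+\lambda)I$. If $\Gamma\le MT$, then for every $N\ge1$,*

$$\mathbb E\,\mathcal E_P(\widehat f_{\mathcal S})\le2B^2\kappa+\frac{Cd}{n}\Big(MN+\frac{N^{5-2m}}{\kappa}\Big),$$

*where $C$ depends only on $m,B,r$.*

### 3.2 Block Complete Supports

**Theorem 2.** *Let $\mathcal S$ be block complete with blocks of size at most $r$. For all $n\ge d$ and every distribution $P$ on $[0,1]^d$,*

$$\mathbb E\,\mathcal E_P(\widehat f_{\mathcal S})\le C\,(d/n)^{(2m-2)/(2m+1)}.$$

*For every support, a minimax lower bound of this order holds over the densities proportional to $e^{-f}$ with $f\in\mathcal F_{\mathcal S}$ additive. The constants in the upper bound depend only on $m,B,r$, and those in the lower bound only on $m,B$.*

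The exponent does not depend on the order of the interactions, and no logarithm appears. The distribution may be discrete or may lie on a curve. For comparison, the same proof gives the rate for regular distributions on an arbitrary support.

**Proposition 1.** *If $P$ has a density bounded above and away from zero, then for every support $\mathbb E\,\mathcal E_P(\widehat f_{\mathcal S})\le Cn^{-(2m-2)/(2m+1)}$, where $C$ also depends on the two bounds.*

Hence all supports have the same minimax rate when the model is correct. The differences in Theorem 1 come entirely from misspecification.

### 3.3 Supports with Overlapping Cliques

**Theorem 3.** *If $\mathcal S$ is decomposable, there is a $\gamma>0$ such that*

$$\sup_{P\in\mathcal P_{\rm int}}\mathbb E\,\mathcal E_P(\widehat f_{\mathcal S})\le Cn^{-1/2-\gamma}.$$

*If moreover $\mathcal S$ is not block complete, then $\mathfrak M_n(\mathcal S,\mathcal P_{\rm int})\ge cn^{-2m/(2m+5)}$.*

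The proof of the upper bound eliminates one variable at a time, and each step reduces the exponent. Some such loss is unavoidable.

**Proposition 2.** *If the graph of $\mathcal S$ contains an induced path on $2k+1$ vertices, $k\ge1$, then*

$$\mathfrak M_n(\mathcal S,\mathcal P_{\rm int})\ge c\,n^{-1/(2-\theta_k)},\qquad \theta_k=(1-2/m)(1-1/m)^{k-1}.$$

For a Markov chain, the best possible gain $\gamma$ is therefore positive but at most exponentially small in the length of the chain.

## 4. Non-Decomposable Supports

### 4.1 Directions with Noise and No Curvature

Call $P_0$ *$\mathcal S$-uniform* if $X_J$ is uniform under $P_0$ for every $J\in\mathcal S$. Since $w$ vanishes at 0 and 1,

$$\mathbb E_0Af=0\quad\text{and}\quad R_{P_0}(f)\ge0\qquad\text{for all }f\in\mathcal H_{\mathcal S}. \tag{3}$$

A *flat direction* for $P_0$ is an $h\in\mathcal H_{\mathcal S}$ with $\mathbb E_0|Dh|^2=0$ and $\mathbb E_0(Ah)^2>0$. In all constructions below, coordinates that are not mentioned are uniform and independent of everything else.

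**Example 1 (A chordless cycle).** Let $1,\dots,\ell$ be a chordless cycle with $\ell\ge4$. Take independent uniform variables $V_0,V_1$ and put $X_j=V_0+jV_1\bmod1$. Any two of these coordinates are independent and uniform, so this law is $\mathcal S$-uniform. With $\psi(t)=\cos2\pi t$, let

$$h(x)=\sum_{j=1}^{\ell-1}\psi\big((\ell-1)(x_{j+1}-x_j)\big)-(\ell-1)\psi(x_\ell-x_1).$$

Almost surely, every argument of $\psi$ equals $(\ell-1)V_1$ modulo 1, and all first derivatives of $h$ cancel. The second derivative $\partial_j^2h$ is $\psi''((\ell-1)V_1)$ multiplied by $2(\ell-1)^2$ for $1<j<\ell$, and by $(\ell-1)(\ell-2)$ for $j\in\{1,\ell\}$. Hence $h$ is flat.

**Example 2 (A clique without its top interaction).** Suppose that $\ell\ge3$ and $[\ell]\notin\mathcal S$, while all its nonempty proper subsets belong to $\mathcal S$. Let $(X_1,\dots,X_\ell)$ be uniform subject to $\sum_{j\le\ell}X_j=0\bmod1$. Any $\ell-1$ of them are independent, so this law is $\mathcal S$-uniform. With $v=(1,0,-1,2,\dots,2)\in\mathbb Z^\ell$, let

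$$h(x)=\cos\Big(2\pi\sum_{j\le\ell}v_jx_j\Big)\Big[1-\cos\Big(2\pi\sum_{j\le\ell}x_j\Big)\Big].$$

The frequencies $v$ and $v\pm(1,\dots,1)$ each have exactly one zero entry. So $h$ is a sum of three pure interactions of order $\ell-1$. Almost surely, $Dh=0$ and $Ah=4\pi^2\cos(2\pi\sum v_jX_j)\sum_{j\le\ell}w_j^2$. Hence $h$ is flat.

A support that is not decomposable has either a chordless cycle of length at least four or a minimal clique that it does not contain. One of the two examples therefore always applies.

**Theorem 4.** *For every support and every $P$, $\mathbb E\,\mathcal E_P(\widehat f_{\mathcal S})\le Cn^{-1/2}$. If $\mathcal S$ is not decomposable, then every estimator $\widetilde f$ with values in $\mathcal H_{\mathcal S}$ satisfies*

$$\sup_{P\in\mathcal P_{\rm int}}\mathbb P\big(\mathcal E_P(\widetilde f)\ge cn^{-1/2}\big)\ge1/4 .$$

The estimator may have any norm, so a different penalty cannot remove the obstruction.

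### 4.2 Consequences for Layer-Wise Learning

At layer $r$, LASER takes as candidates all $r$-subsets of a set of retained variables. The comparison class $\mathcal F^{(r)}$ of Tan et al. (2019) places an $\ell_1$ constraint on these candidates and a ridge constraint on earlier terms. We regard this class as fixed and read it modulo additive constants, which do not affect the density.

**Corollary 1.** *If $r\ge2$ and layer $r$ has more than one candidate, the lower bound of Theorem 4 holds relative to $\mathcal F^{(r)}$, for all estimators with interactions of order at most $r$.*

So the dependence on $n$ in Theorem 2 of Tan et al. (2019) cannot be improved uniformly at such a layer. By Theorem 1, refitting on the selected support improves it exactly when that support is decomposable.

Their stock market analysis gives an illustration. The second layer finds triangles, and the third layer fills them in. For a single triangle, that step changes the minimax rate from $n^{-1/2}$ to $n^{-(2m-2)/(2m+1)}$.

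More generally, let $\overline{\mathcal S}$ be obtained by completing each connected component of $\mathcal S$. Since $\mathcal F_{\mathcal S}\subseteq\mathcal F_{\overline{\mathcal S}}$, the estimator $\widehat f_{\overline{\mathcal S}}$ competes with $\mathcal F_{\mathcal S}$ at the fast rate. The lower bounds thus measure the cost of reporting a model that respects the selected structure.

## 5. Discussion

Theorem 1 identifies the supports on which score matching beats $n^{-1/2}$ without regularity, and those on which it keeps the correctly specified rate. It does not give the exact exponent in case (b), where our $\gamma$ is not explicit and may depend on $B$. The condition defining $\mathcal P_{\rm int}$ is used only for the upper bound in that case, and we have not determined whether it can be dropped. The results concern estimation on a given support and make no claim about how well the support is selected.

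## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Expanding the square gives

$$R_P(f^*+h)-R_P(f^*)=-\mathbb E\,Lh+Q(h)/2 .$$

The first order condition on a Hilbert ball gives a $\lambda\ge0$ such that $\mathbb E\,Lh=\lambda\langle f^*,h\rangle$ on $\mathcal H_{\mathcal S}$, with $\lambda=0$ unless $\|f^*\|=B$. Taking $h=\varphi-\int\varphi$, whose norm is at most $\|\varphi\|$, gives (1). If $\lambda>0$, then $\|f^*+h\|\le\|f^*\|$. Hence $-\langle f^*,h\rangle\ge\|h\|^2/2$, which gives (2). ∎

**Proof of Lemma 2.** Let $a_x\in\mathcal H_{\mathcal S}$ represent the functional $h\mapsto Ah(x)$, and let $Q_x$ be the operator of the form $|Dh(x)|^2$. Write $\bar a,\bar Q$ for their sample means and $a=\mathbb Ea_X$.

The space $\mathcal H_{\mathcal S}$ is an orthogonal sum over the connected components. The operators $Q_x,Q,\Gamma,T$ are block diagonal for this sum, and $\|Q_x\|_{\rm op}\le C$ by Lemma 6.

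Put $h=\widehat f_{\mathcal S}-f^*$, $g=(\widehat f_{\mathcal S}+f^*)/2$ and $\mathcal E=\mathcal E_P(\widehat f_{\mathcal S})$. Since $\widehat f_{\mathcal S}$ minimizes the empirical risk,

$$\mathcal E\le\langle\bar a-a,h\rangle-\langle(\bar Q-Q)g,h\rangle\le Z\,\|T^{1/2}h\|,$$

where

$$Z=\|T^{-1/2}(\bar a-a)\|+B\|T^{-1/2}(\bar Q-Q)\|_{\rm HS}.$$

By (2), $\|T^{1/2}h\|^2\le2\mathcal E+4B^2\kappa$. The inequality $Zu\le Z^2+u^2/4$ then gives $\mathcal E\le2Z^2+2B^2\kappa$.

For $h$ in a single component, $\mathbb E(Ah)^2\le2r\,\Gamma(h)$. As $T$ is block diagonal, it follows that $\mathbb E\|T^{-1/2}a_X\|^2\le2r\operatorname{tr}(T^{-1}\Gamma)$. Also $\mathbb EQ_X^2\le CQ\le C\Gamma$. By independence,

$$\mathbb EZ^2\le\frac Cn\operatorname{tr}(T^{-1}\Gamma).$$

On one component, split $\Gamma=\Gamma'+\Gamma''$ spectrally, with $\Gamma'$ carrying the $CN$ largest eigenvalues. The operator $T^{-1/2}\Gamma'T^{-1/2}$ has rank at most $CN$ and norm at most $M$.

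The functionals $D_jh(x)$ and $D_j^2h(x)$ are bounded combinations of $\partial_jh(x)$ and $\partial_j^2h(x)$. Project the subspace of Lemma 7 onto $\mathcal H_{\mathcal S}$. The representers of these functionals lie within squared distance $CN^{5-2m}$ of its image. The variational characterization of sums of eigenvalues therefore gives $\operatorname{tr}\Gamma''\le CN^{5-2m}$.

Since $T\ge\kappa I$, each component contributes at most $C(MN+N^{5-2m}/\kappa)$ to the trace. There are at most $d$ components. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

The key step is an interpolation inequality under an approximately stationary distribution.

**Lemma 3.** *Let $|U|\le r$, $K\ge1$ and $\kappa=K^{2-2m}$. Let $L=\sum_{j\in U}(D_j^2+b_jD_j)$ with measurable coefficients $|b_j|\le b_0$. Suppose that $|\mathbb E\,L\varphi|\le B\kappa\|\varphi\|$ for all $\varphi\in W_U$. Then*

$$\Gamma(h)\le CK^2\big(Q(h)+\kappa\|h\|^2\big)\qquad\text{for all }h\in W_U,$$

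*where $C$ depends only on $m,B,r,b_0$.*

**Proof.** Assume $\|h\|=1$. Let $P_j$ be the law of $X_j$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm.

*Step 1: The marginals are spread out at scale $1/K$.* Divide $[0,1]$ into $\lceil K\rceil$ equal intervals. For one such interval $I$, choose a smooth $0\le\chi\le1$ that equals 1 on $I$, is supported in an interval of length $3/K$, and satisfies $|\chi^{(\nu)}|\le CK^\nu$ for $\nu\le m$.

Let $\varphi(x_j)$ solve $\varphi''=\chi$ with $\varphi(0)=\varphi'(0)=0$. Then $|\varphi'|\le3/K$, $\|\varphi\|\le CK^{m-2}$, and

$$L\varphi=w_j^2\chi+(w_j'+b_j)w_j\varphi'.$$

The hypothesis gives $\mathbb E[w_j^2\mathbf 1\{X_j\in I\}]\le C/K$. We also have $\sup_Iv^2\le C(K\int_Iv^2+K^{-1}\int_Iv'^2)$. Summing over $I$ yields

$$\|wv\|_{L^2(P_j)}\le C\big(\|v\|_2+K^{-1}\|v'\|_2\big). \tag{4}$$

*Step 2: Smoothing.* Define $\Phi$ on $W$ by applying a bounded Sobolev extension to $\mathbb R$, cutting the Fourier transform to $[-K,K]$, and restricting to $[0,1]$. For $\|v\|\le1$, Plancherel's identity and the Cauchy–Schwarz inequality give

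$$\|(\Phi v)^{(\nu)}\|_2\le CK^{(\nu-m)_+}\ (\nu\ge0),\qquad \|(v-\Phi v)^{(\nu)}\|_2\le CK^{\nu-m}\ (\nu\le m),$$

and $\|v-\Phi v\|_\infty\le CK^{1/2-m}$.

In one variable and for $\nu\ge1$, $D^\nu v$ is $w$ times a combination of $v',\dots,v^{(\nu)}$ with polynomial coefficients. Together with (4) and $m\ge3$, this gives the following bounds for operators on $W$.

| Operator | Target space | Norm at most |
|---|---|---|
| $D^\nu$ and $D^\nu\Phi$, $0\le\nu\le m-1$ | $C[0,1]$ | $C$ |
| $I-\Phi$ | $C[0,1]$ | $CK^{1/2-m}$ |
| $D^\nu(I-\Phi)$, $\nu=1,2$ | $L^2(P_j)$ | $CK^{\nu-m}$ |
| $D^m\Phi$ | $L^2(P_j)$ | $C$ |
| $D^\nu\Phi$, $0\le\nu\le m$ | $W$ | $CK^\nu$ |

Let $g=\Phi^{\otimes U}h$. The difference $h-g$ is a telescoping sum of $|U|$ terms. Each has one factor $I-\Phi$, and its other factors are $I$ or $\Phi$. Lemma 6(c) and the table give

$$\|D_j^\nu(h-g)\|_{L^2(P)}\le CK^{\nu-m},\qquad\nu=1,2. \tag{5}$$

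A multi-index with $|\alpha|=m$ has at most one entry equal to $m$. The same lemma therefore gives $\|D^\alpha g\|_{L^2(P)}\le C$ for $|\alpha|=m$. The last row of the table gives $\|D^\alpha g\|\le CK^{|\alpha|}$ for $|\alpha|\le m$.

*Step 3: Integration by parts under $P$.* Put $s_k=\max_{|\alpha|=k}\|D^\alpha g\|_{L^2(P)}$. For $2\le k\le m-1$, let $u=D^\alpha g$ with $|\alpha|=k-1$. We have

$$L(u^2)=2uLu+2|Du|^2,$$

and $\|u^2\|\le CK^{2k-2}$ by Lemma 6(b). Applying the hypothesis to $u^2$ gives

$$s_k^2\le Cs_{k-1}(s_k+s_{k+1})+C\kappa K^{2k-2}.$$

Set $y_k=K^{1-k}s_k+\sqrt\kappa$ and $Y=\max_{1\le k\le m}y_k$. The last display implies $y_k^2\le Cy_{k-1}Y$. By induction,

$$y_k/Y\le C(y_1/Y)^{2^{1-k}}\qquad\text{for }k\le m-1.$$

Also $y_m\le C\sqrt\kappa\le Cy_1$. Whichever index attains the maximum, we obtain $Y\le Cy_1$. Hence $s_2\le CK(s_1+\sqrt\kappa)$, and (5) transfers this inequality from $g$ to $h$. ∎

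**Upper bound in Theorem 2.** Take $K=(n/d)^{1/(2m+1)}$ and $\kappa=K^{2-2m}$. The coefficient $b_j$ involves only the part of $f^*$ in the block containing $j$, so $|b_j|\le C$.

If $\kappa+\lambda\le1$, use (1) to apply Lemma 3 on each block, with $(\kappa+\lambda)^{-1/(2m-2)}\le K$ in place of $K$. This gives $\Gamma\le CK^2T$. If $\kappa+\lambda>1$, the same inequality follows from $\Gamma\le CI$. Lemma 2 with $N=K$ now bounds the expected excess risk by $C(\kappa+dK^3/n)=2C\kappa$.

**Proof of Proposition 1.** The uniform distribution satisfies the hypothesis of Lemma 3 with $U=[d]$ and $L=A$, for every $K$. The forms $Q$ and $\Gamma$ under $P$ are within constant factors of those under the uniform distribution. Hence $\Gamma\le CK^2T$, and we conclude as above. ∎

**Lower bound in Theorem 2.** We use Assouad's method (Tsybakov, 2009). Divide $[1/4,3/4]$ into $K=\lceil(n/d)^{1/(2m+1)}\rceil$ equal cells $I_1,\dots,I_K$. Let $y_i$ be the increasing affine map from $I_i$ onto $[0,1]$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ that is odd about $1/2$. For $\sigma\in\{\pm1\}^{d\times K}$, put

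$$f_\sigma(x)=a\sum_{j,i}\sigma_{ji}\psi(y_i(x_j)),\qquad a=\epsilon K^{-m}d^{-1/2}.$$

Let $P_\sigma$ have density proportional to $e^{-f_\sigma}$. For a small constant $\epsilon$, we have $f_\sigma\in\mathcal F_{\mathcal S}$, and $P_\sigma$ is a product of densities with values in $[1/2,2]$. Moreover,

$$\mathcal E_{P_\sigma}(f)\ge\sum_{j,i}\ell_{ji}(f,\sigma),\qquad \ell_{ji}(f,\sigma)=\tfrac12\mathbb E_\sigma\big[(D_j(f-f_\sigma))^2\mathbf 1\{X_j\in I_i\}\big].$$

Suppose that $\sigma$ and $\sigma'$ differ only at $(j,i)$. Their density ratio lies in $[1/4,4]$, so $\ell_{ji}(f,\sigma)+\ell_{ji}(f,\sigma')\ge ca^2K$ for every $f$. The Kullback–Leibler divergence between the two samples is at most $Cna^2/K\le C\epsilon^2$. For small $\epsilon$, their total variation distance is thus at most $1/2$.

For any estimator, the two expected losses therefore sum to at least $ca^2K/2$. Averaging over $\sigma$ and summing over $(j,i)$ gives the lower bound $c\,da^2K^2=c\,\epsilon^2K^{2-2m}$. ∎

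## Appendix C. Proof of Theorem 3

We first show that (1) prevents the marginal on a clique from having large holes.

**Lemma 4.** *There is a $\theta>0$ with the following property. If $P\in\mathcal P_{\rm int}$, $J\in\mathcal S$, and $u(x_J)$ has supremum norm and Lipschitz constant at most 1, then*

$$\|u\|_\infty\le C(\mathbb Eu^2+\lambda)^\theta .$$

**Proof.** Use the coordinates $t_j=\log(x_j/(1-x_j))$, in which $D_j=\partial/\partial t_j$. Let $\mu$ be the image in $\mathbb R^J$ of the law of $X_J$ restricted to $(0,1)^J$. Write $\mathbb B(z,\rho)$ for Euclidean balls.

For $\rho\le1$, put $s=|t-z|/(3\rho)$ and consider the classical barrier $\varphi=(1-s^2)_+^k$, with an integer $k>md$. Since the $b_j$ are bounded, differentiation gives

$$9\rho^2L\varphi\ge k(1-s^2)_+^{k-2}\big(4(k-1)s^2-C_0\big),$$

where $C_0$ does not depend on $k,z,\rho$. Fix $k$ with $4(k-1)/9\ge C_0+1$. Then

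$$\rho^2L\varphi\ge c\,\mathbf 1_{\mathbb B(z,2\rho)}-C\,\mathbf 1_{\mathbb B(z,\rho)}.$$

As a function of $x_J$, the barrier has compact support in the open cube, and the chain rule gives $\|\varphi\|\le C(e^{|z|}/\rho)^{md}$. By (1),

$$\mu(\mathbb B(z,2\rho))\le C\mu(\mathbb B(z,\rho))+C\lambda(e^{|z|}/\rho)^{md}. \tag{6}$$

Since $P\in\mathcal P_{\rm int}$, there is a $z_0$ with $|z_0|\le C$ and $\mu(\mathbb B(z_0,1))\ge c$.

Let $0<\eta\le1/4$ and $|z|_\infty\le\log(1/\eta)$. Start from a dyadic radius in $(\eta/2,\eta]$ and apply (6) until the radius is 1. Then move the center along the segment to $z_0$, using (6) and the inclusion $\mathbb B(z',1)\subseteq\mathbb B(z,2)$ for $|z-z'|\le1$. There are at most $C\log(1/\eta)$ steps, and each error term is at most $\lambda\eta^{-C}$. Therefore

$$c\le\eta^{-C_1}\big(\mu(\mathbb B(z,\eta))+\lambda\big). \tag{7}$$

Let $a=\|u\|_\infty>0$ and $\eta=a/(4\sqrt d)$. Some point of $[\eta,1-\eta]^J$ lies within $a/4$ of a maximizer of $|u|$. Let $z$ be its image. Since $|dx_j/dt_j|\le1/4$, we have $|u|\ge a/2$ on $\mathbb B(z,\eta)$. Thus $\mu(\mathbb B(z,\eta))\le4\mathbb Eu^2/a^2$, and (7) gives $a^{C_1+2}\le C(\mathbb Eu^2+\lambda)$. ∎

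**Upper bound.** The vertices of a chordal graph can be ordered so that each vertex $j$ and its later neighbors form a clique $J_j$ (Fulkerson and Gross, 1965). Use this order. By decomposability, $J_j\in\mathcal S$.

Let $h\in\mathcal H_{\mathcal S}$ with $\|h\|=1$, and put $\varepsilon=Q(h)+\lambda$. We claim that, for some $\vartheta\in(0,1]$,

$$\Gamma(h)\le C\varepsilon^\vartheta. \tag{8}$$

This is clear if $\varepsilon>1$, so assume $\varepsilon\le1$. Let $h_j$ be $h$ with $x_1,\dots,x_{j-1}$ fixed at $1/2$. Then $h_1=h$, the function $h_{d+1}$ is constant, and all $h_j$ are bounded in $C^{2,1/2}$. Only components whose index set contains $j$ contribute to $D_jh_j$. Hence $D_jh_j$ depends only on $x_{J_j}$.

We show by induction that $\|h-h_j\|_{C^2}\le C\varepsilon^{\vartheta_j}$ for some $\vartheta_j\in(0,1/2]$. The case $j=1$ is trivial. Given the bound for $j$, we have $\mathbb E(D_jh_j)^2\le C\varepsilon^{2\vartheta_j}$. Lemma 4, applied to a constant multiple of $D_jh_j$, gives

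$$\beta:=\|D_jh_j\|_\infty\le C\varepsilon^{2\theta\vartheta_j}.$$

Now $|\partial_jh_j|\le\min(C,\beta/w_j)\le C\sqrt{\beta/w_j}$. Integrating in $x_j$ gives $\|h_j-h_{j+1}\|_\infty\le C\sqrt\beta$. The standard Hölder interpolation inequality on the cube,

$$\|v\|_{C^2}\le C\|v\|_\infty^{1/5}\|v\|_{C^{2,1/2}}^{4/5},$$

then gives $\|h_j-h_{j+1}\|_{C^2}\le C\beta^{1/10}$. This completes the induction, and the case $j=d+1$ gives (8).

Since $\varepsilon^\vartheta\le\kappa^{\vartheta-1}(\varepsilon+\kappa)$, we have $\Gamma\le C\kappa^{\vartheta-1}T$. For $\kappa\le1$, apply Lemma 2 with $N=\kappa^{-\vartheta/2}$ and use $2m-5\ge1$. The resulting bound is $C(\kappa+\kappa^{\vartheta/2-1}/n)$. Taking $\kappa=n^{-1/(2-\vartheta/2)}$ proves the upper bound.

**Lower bound.** If $\mathcal S$ is decomposable but not block complete, some component of its graph is not complete. After relabeling, $\{1,2\}$ and $\{1,3\}$ belong to $\mathcal S$, while $\{2,3\}$ does not.

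*Construction.* Use the cells $I_1,\dots,I_K$ of Appendix B, with $K$ to be chosen, and write $y=y_i(x_1)$ on $I_i$. Under $P_0$, let $X_1,X_2$ be independent and uniform. Put $X_3=\frac12-2y-X_2\bmod1$ if $X_1$ lies in a cell and $y\in[1/4,3/4]$. Otherwise put $X_3=X_2$. Deleting either $X_2$ or $X_3$ leaves a uniform vector, so $P_0$ is $\mathcal S$-uniform.

Let $\omega\in C_c^\infty(0,1)$ equal 1 on $[1/4,3/4]$. Let $\zeta$ be supported on $[1/4,3/4]$, with $|\zeta|\le1$ and $\int\zeta>0$, and orthogonal to $y^\nu\cos2\pi y$ and $y^\nu\sin2\pi y$ for $0\le\nu\le m-3$. Such a $\zeta$ is obtained by rescaling the residual of the constant 1 after projection onto these functions. For $x_1\in I_i$, define

$$h_i=a\,\omega(y)\big[\cos2\pi(y+x_3)-\cos2\pi(y+x_2)\big],\qquad \xi_i=\zeta(y)\cos2\pi(y+x_2),$$

and set both to zero elsewhere. Under $P_0$, we also have $\xi_i=-\zeta(y)\cos2\pi(y+X_3)$ on the cell.

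Take $a$ to be a small constant multiple of $K^{-m}$, so that $h_\sigma=\sum_i\sigma_ih_i\in\mathcal F_{\mathcal S}$ for all signs $\sigma$. For $\sigma\in[-1,1]^K$, put

$$dP_\sigma=\Big(1+t\sum_i\sigma_i\xi_i\Big)dP_0,\qquad t=\epsilon\sqrt{K/n}\le1/2 .$$

Write $R_\sigma$ for the corresponding risk, which is affine in $\sigma$.

*The risk when $\sigma$ is known.* Under $P_0$, we have $\partial_1h_i=0$ almost surely. Where $\xi_i\ne0$,

$$\partial_1^2h_i=32\pi^2K^2a\cos2\pi(y+X_2).$$

The first and second derivatives in $x_2$ and $x_3$ are $O(a)$. On each cell, $w_1^2$ is bounded below and varies by $O(1/K)$. Hence $\mathbb E_0[\xi_iAh_i]\ge caK$ for large $K$. By (3), for $\sigma\in\{\pm1\}^K$,

$$\inf_{\mathcal F_{\mathcal S}}R_\sigma\le R_\sigma(h_\sigma)\le CK^{-2m}-c_1tK^{2-m}. \tag{9}$$

*A bound for every $f$.* Write $f\in\mathcal F_{\mathcal S}$ as $f_1+f_2$, where $f_1$ collects the components that do not involve $x_3$. Then $f_2$ does not involve $x_2$. Using the two expressions for $\xi_i$, each $\mathbb E_0[\xi_iAf_s]$, $s=1,2$, is a Lebesgue integral.

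By the choice of $\zeta$, we may subtract from $Af_s$ its Taylor polynomial of degree $m-3$ in $x_1$. The integral form of the remainder gives

$$|\mathbb E_0[\xi_iAf_s]|\le CK^{3/2-m}\|\partial_1^{m-2}Af_s\|_{L^2(\{x_1\in I_i\})}.$$

Since $\|\partial_1^{m-2}Af_s\|_2\le C$, we get $\sum_i(\mathbb E_0[\xi_iAf])^2\le CK^{3-2m}$. Drop the nonnegative quadratic part of the risk and use (3). For all $\sigma\in[-1,1]^K$, this yields

$$R_\sigma(f)\ge-CtK^{2-m}\big(|\sigma|^2/K\big)^{1/2}. \tag{10}$$

*The Bayes risk.* Draw $\sigma$ uniformly from $\{\pm1\}^K$, and let $\bar\sigma$ be its posterior mean. Then $\mathbb E|\bar\sigma_i|$ is the total variation distance between the laws of the sample given $\sigma_i=1$ and given $\sigma_i=-1$. Changing one sign gives a Kullback–Leibler divergence of at most $Cnt^2/K=C\epsilon^2$. By convexity and Pinsker's inequality, $\mathbb E\bar\sigma_i^2\le\mathbb E|\bar\sigma_i|\le C\epsilon$.

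Because $R_\sigma$ is affine in $\sigma$, every estimator satisfies $\mathbb ER_\sigma(\widetilde f)=\mathbb ER_{\bar\sigma}(\widetilde f)$. By (9) and (10), its average excess risk is at least

$$(c_1-C\sqrt\epsilon)\,tK^{2-m}-CK^{-2m}.$$

Fix $\epsilon$ so that the first factor is at least $c_1/2$, and take $K=\lceil K_0n^{1/(2m+5)}\rceil$. Then $tK^{2-m}\ge\epsilon K_0^{m+5/2}K^{-2m}$. For a large constant $K_0$, the average excess risk is at least $K^{-2m}\asymp n^{-2m/(2m+5)}$. ∎

## Appendix D. Proofs of Theorem 4, Corollary 1 and Proposition 2

**Lemma 5.** *Let $P_0$ be $\mathcal S$-uniform, and let $|\xi|\le1$ with $\mathbb E_0\xi=0$. Put $t=1/(4\sqrt n)$ and $dP_\pm=(1\pm t\xi)\,dP_0$. Suppose that the comparison class contains $\pm h$, where $h\in\mathcal H_{\mathcal S}$. Then, under $P_+$ or under $P_-$, any estimator with values in $\mathcal H_{\mathcal S}$ has excess risk at least*

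$$\Delta=t\,\mathbb E_0[\xi Ah]-\tfrac12\mathbb E_0|Dh|^2$$

*with probability at least $1/4$.*

**Proof.** By (3), $R_{P_+}(f)+R_{P_-}(f)=2R_{P_0}(f)\ge0$ for every $f\in\mathcal H_{\mathcal S}$. Also $R_{P_+}(h)+R_{P_-}(-h)=-2\Delta$. So every $f$ has excess risk at least $\Delta$ under one of the two distributions.

The Kullback–Leibler divergence between the two samples is at most $n\chi^2(P_+,P_-)\le16nt^2/3=1/3$. Their total variation distance is therefore less than $1/2$, and the two probabilities in question sum to at least $1/2$. ∎

**Proof of Theorem 4.** We always have $\Gamma\le CI\le(C/\kappa)T$. Lemma 2 with $N=1$ and $\kappa=n^{-1/2}$ gives the upper bound.

For the lower bound, rescale the flat direction from Example 1 or 2 so that it lies in $\mathcal F_{\mathcal S}$. Take $\xi=Ah/\|Ah\|_\infty$, which has mean zero by (3). Lemma 5 applies with $\Delta=cn^{-1/2}$. ∎

**Proof of Corollary 1.** If there is more than one candidate, at least $r+1$ variables are retained. Let $\mathcal S$ consist of all nonempty sets of size at most $r$, and use Example 2 on $r+1$ retained variables. The flat direction is a sum of three smooth candidate interactions, so its small multiples of both signs lie in $\mathcal F^{(r)}$. Apply Lemma 5 as above. ∎

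**Proof of Proposition 2.** Label the path $-k,\dots,k$. For a large integer $l$, put

$$l_1=l,\quad l_{i+1}=\lceil l_i^{m/(m-1)}\rceil,\qquad a_1=\epsilon l^{-m},\quad a_{i+1}=-a_i/l_{i+1}.$$

By induction, $|a_i|\asymp\epsilon l_i^{-m}$. Define

$$g(z_0,\dots,z_k)=\sum_{i=1}^ka_i\cos2\pi(l_iz_{i-1}+z_i),\qquad h=g(x_0,x_{-1},\dots,x_{-k})-g(x_0,x_1,\dots,x_k).$$

For a small constant $\epsilon$, we have $h\in\mathcal F_{\mathcal S}$.

Let $X_0$ and $V$ be independent and uniform. For $i=1,\dots,k$, put

$$X_i=V-l_iX_{i-1},\qquad X_{-i}=\tfrac12-V-l_iX_{-(i-1)}\pmod1 .$$

Each coordinate is uniform and independent of $V$. Hence adjacent pairs are uniform. As the path is induced, this law $P_0$ is $\mathcal S$-uniform.

Under $P_0$, every sine in the gradient of $h$ equals $\sin2\pi V$. All first derivatives therefore cancel, except those in $x_{\pm k}$, and $\mathbb E_0|Dh|^2\le Ca_k^2$. Also $\partial_0^2h=8\pi^2a_1l^2\cos2\pi V$, while the other terms of $Ah$ are $o(l^{2-m})$ as $l\to\infty$. Taking $\xi=\cos2\pi(lX_0+X_1)=\cos2\pi V$ gives $\mathbb E_0[\xi Ah]\ge cl^{2-m}$.

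Put $u=l^{-m(1-1/m)^{1-k}}$, so that $|a_k|\asymp u$ and $l^{2-m}=u^{\theta_k}$. Lemma 5 applies with

$$\Delta\ge c\,u^{\theta_k}n^{-1/2}-Cu^2 .$$

Choose $l$ so that $u^{2-\theta_k}\sqrt n$ tends to a sufficiently small positive constant. Then $\Delta\ge cn^{-1/(2-\theta_k)}$. ∎

## Appendix E. Auxiliary Results on Tensor Product Spaces

In this section $|U|\le r$, and constants depend only on $m$ and $r$.

**Lemma 6.** *Let $h\in W_U$.*

*(a) $\|h\|_{C^{2,1/2}}\le C\|h\|$.*

*(b) $\|h^2\|\le C\|h\|^2$.*

*(c) For bounded operators $O_i:W\to C[0,1]$, any distribution $P$ and any $j\in U$,*

$$\|(\otimes_iO_i)h\|_{L^2(P)}\le\|O_j\|_{W\to L^2(P_j)}\prod_{i\ne j}\|O_i\|_{W\to C[0,1]}\;\|h\|.$$

**Proof.** (a) For $\nu\le m-1$, the functionals $v\mapsto v^{(\nu)}(t)$ on $W$ are bounded and $1/2$-Hölder in $t$. Norms of functionals multiply under Hilbert tensor products.

(b) Consider a term $\partial^\beta h\,\partial^{\alpha-\beta}h$ in Leibniz's rule, and let $I=\{i:\beta_i=m\}$. Bound the first factor by its supremum over the variables outside $I$, and the second by its supremum over the variables in $I$. The integral of the squared product then factorizes. Each supremum involves only variables differentiated at most $m-1$ times, so each of the two integrals is at most $C\|h\|^2$.

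(c) Write $h=\sum_kv_k\otimes e_k$, with $v_k$ a function of $x_j$ and $(e_k)$ an orthonormal basis of $W_{U\setminus\{j\}}$. By the Cauchy–Schwarz inequality,

$$|(\otimes_iO_i)h(x)|^2\le\prod_{i\ne j}\|O_i\|_{W\to C[0,1]}^2\sum_k(O_jv_k)(x_j)^2 .$$

Take expectations and use $\sum_k\|v_k\|^2=\|h\|^2$. ∎

The last lemma is an anisotropic sparse grid estimate. The removal of logarithmic factors by favoring one direction is familiar from energy norm sparse grids (Bungartz and Griebel, 2004).

**Lemma 7.** *For every $N\ge1$, there is a subspace of $W_U$ of dimension at most $CN$ with the following property. For all $x$, $j\in U$ and $\nu\in\{1,2\}$, the representer of $h\mapsto\partial_j^\nu h(x)$ has squared distance at most $CN^{5-2m}$ from it.*

**Proof.** For $l\ge0$, let $V_l\subset W$ be spanned by the representers of the derivatives of orders $0,\dots,m-1$ at the points of $2^{-l}\mathbb Z\cap[0,1]$. If $v\perp V_l$, Taylor's formula gives

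$$|v^{(\nu)}(t)|\le2^{-l(m-\nu-1/2)}\|v\|,\qquad0\le\nu\le2 .$$

Put $E_0=V_0$ and $E_l=V_l\ominus V_{l-1}$. Then $W=\oplus_lE_l$ and $\dim E_l\le C2^l$. The component in $E_l$ of the representer of $v^{(\nu)}(t)$ has squared norm at most $C2^{-l(2m-2\nu-1)}$.

Fix $j$, and put $s=2m-5$ and $q=\sum_{i\ne j}l_i$. The block $\otimes_iE_{l_i}$ has dimension at most $C2^{l_j+q}$. The representer of $\partial_j^\nu h(x)$ has squared norm at most $C2^{-sl_j-(s+4)q}$ in this block.

Keep the blocks with $l_j+(1+2/s)q\le\log_2N$. For fixed $(l_i)_{i\ne j}$, the retained dimension is at most $CN2^{-2q/s}$, and the discarded squared norm is at most $CN^{-s}2^{-2q}$. Both are summable over $(l_i)_{i\ne j}$. Adding the subspaces over $j\in U$ completes the proof. ∎
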